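# The Horseshoe Estimator under Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The horseshoe prior was proposed as a default that needs no tuning, but its risk theory has been developed for normal errors. We find the exact asymptotic maximum risk of the fully Bayes horseshoe estimator over $s$-sparse vectors in $\mathbb R^p$, as $s\to\infty$ and $s/p\to0$. The errors may have any known symmetric unimodal density with a polynomially bounded score and a regular tail of index $\nu\in(2,\infty]$. For $\nu\le3$ we also require $s\le p^\zeta$ with $\zeta<1/(4-\nu)$.

When $\nu=\infty$, as for Laplace and logistic errors, the horseshoe attains the minimax risk, constant included, without knowing $s$. When $\nu<\infty$, as for Student errors, its maximum risk is an explicit multiple of the minimax risk. The multiple lies strictly between 1 and 2, and the bound 2 cannot be improved. In this case we also give the limiting risk at every signal profile, and show that it is shared by Bayesian model averaging with a Cauchy slab. Cauchy tails mark the boundary: a prior with any lighter polynomial tail has infinite maximum risk under some Student noise of finite variance.

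**Keywords:** adaptive minimaxity; heavy tails; model averaging; shrinkage; sparsity.

## 1 Introduction

### 1.1 The estimator and the question

Let $y_i=\theta_i+\varepsilon_i$ for $i=1,\dots,p$, where the errors are independent with known density $f$. Let $\Theta_s$ be the set of vectors with at most $s$ nonzero entries, and write

$$R(\theta,\hat\theta)=E\|\hat\theta-\theta\|^2,\qquad R^*(p,s)=\inf_{\hat\theta}\sup_{\theta\in\Theta_s}R(\theta,\hat\theta).$$

Carvalho, Polson and Scott (2010) introduced the prior

$$\theta_i\mid\lambda_i\sim N(0,\lambda_i^2),\qquad\lambda_i\mid\tau\sim C^+(0,\tau),\qquad\tau\sim C^+(0,\sigma).$$

We fix $\sigma>0$ and let $\hat\theta^H$ be the posterior mean under this prior and the likelihood $f$. The global scale is neither truncated nor tuned.

Their case for the horseshoe has two parts: it leaves large signals alone, and it suppresses noise efficiently. Their representation of the posterior mean allows a general symmetric likelihood, but their risk calculations assume normality. They also leave open whether tails lighter than Cauchy would serve as well.

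Non-normal errors are a severe test of a default prior. Under Student noise a large observation may be either a signal or an error, and the right threshold grows like a power of $p/s$. The prior is told neither $s$ nor that power. We show that the single parameter $\tau$ nevertheless finds the right scale.

### 1.2 The main result

We make the following assumptions.

**(N)** The density $f$ is positive, symmetric and nonincreasing on $[0,\infty)$. Its logarithm is locally Lipschitz, $|f'/f|$ is bounded by a polynomial, and
$$-yf'(y)/f(y)\to\nu+1\quad(y\to\infty),\qquad2<\nu\le\infty.$$

**(S)** $s\to\infty$ and $s/p\to0$. If $\nu\le3$, then also $s\le p^\zeta$ for some fixed $\zeta<1/(4-\nu)$.

Normal, Laplace and logistic errors have $\nu=\infty$, and Student errors have $\nu$ equal to their degrees of freedom. The extra restriction in (S) always allows $s\le\sqrt p$.

**Theorem 1.** *Under (N) and (S),*
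$$\sup_{\theta\in\Theta_s}R(\theta,\hat\theta^H)\big/R^*(p,s)\to\mathcal E(\nu),$$
*where $\mathcal E(\infty)=1$. For finite $\nu$, with $\beta=1/(\nu-1)$ and $r=2/\nu$,*
$$\mathcal E(\nu)=(1-r)\Big(\frac{\pi\nu}{\sin\pi\beta}\Big)^{r}\max_{0<u\le1}\big\{u^{\beta r}(1-u)^{2-2\beta}+\beta u^{1-r}\big\}.\tag{1}$$
*Moreover $1<\mathcal E(\nu)<2$ for $2<\nu<\infty$, and $\mathcal E(\nu)\to2$ as $\nu\downarrow2$.*

*Proof.* See the appendix. □

### 1.3 A wider class of priors

The analysis covers other shrinkage rules and the discrete mixture. Let $g$ satisfy the following condition.

**(P)** The density $g$ is symmetric and nonincreasing on $(0,\infty)$. For some $\alpha\in(0,1]$, the function $x^{1+\alpha}g(x)$ is nondecreasing on $(0,\infty)$ with limit $g_\infty\in(0,\infty)$. The function $x^{1/2}g(x)$ is nondecreasing near zero.

We consider two hierarchies, each with conditionally independent coordinates:

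- the *global–local* model $\theta_i\mid\tau\sim g(\cdot/\tau)/\tau$;
- the *discrete mixture* $\theta_i\mid w\sim(1-w)\delta_0+wg$.

The parameter $\tau$ or $w$ has a fixed proper prior whose density is bounded away from zero and infinity near the origin.

The horseshoe density is proportional to $\int_0^\infty e^{-v}(v+x^2/2)^{-1}dv$, and satisfies (P) with $\alpha=1$. So does the Cauchy density.

### 1.4 Relationship with earlier work

1. For normal errors, Donoho et al. (1992) found the sparse minimax risk. Van der Pas, Kleijn and van der Vaart (2014) proved rate optimality of the horseshoe for suitable $\tau$, and Ghosh and Chakrabarti (2017) obtained the sharp constant. Van der Pas, Szabó and van der Vaart (2017) proved adaptation with $\tau$ restricted to $[1/p,1]$. Refinements include Song (2020), Han (2026), Bandyopadhyay and Ghosh (2026), and Banerjee, Castillo and Villers (2026). All of these use a normal likelihood.

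2. For other errors, Averkamp and Houdré (2003) study thresholding rules, and Comminges et al. (2021) find minimax rates over classes of noise laws. We know of no earlier adaptive risk theorem for the horseshoe under a general location likelihood. Our contribution is the non-normal case.

3. Conflict between the tails of a prior and a likelihood is a classical subject (Dawid, 1973; O'Hagan and Pericchi, 2012). Theorem 2 applies that idea.

4. McCullagh and Polson (2018) observed that sparse priors with the same tail measure behave alike. Corollary 5 is a risk statement of this kind in which the global parameter is learned.

Our lower bound uses the independent-prior method of Donoho et al. (1992). Lemma 10 uses the testing argument of Schwartz (1965). Bounding a data-driven threshold from both sides follows the strategy of Johnstone and Silverman (2004).

### 1.5 An intuitive picture

Let $T=T(p,s)\to\infty$ be the largest solution of
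$$2pTf(T)=s.\tag{2}$$
When $\nu<\infty$, the points $|\varepsilon_i|/T$ have intensity close to $s\mu$, where $\mu(dx)=x^{-\nu-1}dx$.

On this scale an observation is explained almost entirely by signal or almost entirely by error. Put $q=\nu-\alpha$. The posterior odds of signal at $|y|=Tx$ are close to $zx^q$, where $z$ is a rescaled global parameter. The posterior mean is therefore close to $yW_z(x)$, with
$$W_z(x)=\frac{zx^q}{1+zx^q}.$$
Signals push $z$ up and null coordinates push it down. Theorem 4 identifies the balance point.

The main difficulty is that this picture describes only typical data. The loss is unbounded, so a few very large signals, or a rare underestimate of $z$, could dominate the risk. Lemma 11 rules this out.

## 2 Robustness to large signals

### 2.1 A representation of the posterior mean

Index either hierarchy by its *tail intensity*, $\omega=g_\infty\tau^\alpha$ or $\omega=g_\infty w$. Let $G_\omega$ be the conditional prior of one coordinate. For a prior $\Pi$ on the line, write $\delta_\Pi(y)$ for the posterior mean given one observation. Bayes' theorem gives
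$$\hat\theta_i=\delta_{\Pi_i}(y_i),\qquad\Pi_i=\int G_\omega\,Q_i(d\omega),\tag{3}$$
where $Q_i$ is the posterior of $\omega$ given all observations except $y_i$. The random prior $\Pi_i$ is symmetric, unimodal and independent of $y_i$.

### 2.2 Tails lighter than Cauchy

**Theorem 2.** *Let $g$ be symmetric and unimodal, with $g(x)\le C\min(|x|^{-1/2},|x|^{-1-\alpha})$ for some $\alpha>1$. Use either hierarchy, with any proper prior on $\tau$ or $w$. If $f$ satisfies (N) with $\nu<1+\alpha$, and $p\ge2\alpha+1$, then the posterior mean has infinite maximum risk over $\Theta_1$.*

*Proof.* See the appendix. □

This covers the posterior means under the double-exponential prior and under discrete mixtures with normal or double-exponential slabs. Together with Theorem 4, it shows that among polynomial tails of the kind in (P), the exponents $\alpha\le1$ are exactly those giving the minimax rate for every noise law in (N).

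## 3 Efficiency in handling sparsity

### 3.1 The minimax benchmark

**Theorem 3.** *Assume (N), $s\to\infty$ and $s/p\to0$. Then $R^*(p,s)\sim c_*(\nu)sT^2$, where $c_*(\infty)=1$ and otherwise*
$$c_*(\nu)=\frac{\nu}{\nu-2}\{\nu(\nu-1)\}^{-2/\nu}.$$

*Proof.* See the appendix. □

This value is attained by soft thresholding at a level that depends on $s$.

### 3.2 The risk of the Bayes rules

For finite $\nu$, define
$$A=\int\frac{x^{2q}}{1+x^q}\,d\mu=\frac{\pi}{q\sin(\pi\alpha/q)},\qquad B=\int x^2W_1^2\,d\mu=\frac{\pi(2-\alpha)}{q^2\sin\{\pi(2-\alpha)/q\}}.$$

A sequence $\theta\in\Theta_s$ has *profile* $\Gamma$ if the empirical distribution of the $s$ largest values of $|\theta_i|/T$ converges weakly to $\Gamma$ on $[0,\infty]$. Every sequence has a subsequence with a profile. Put $\hat z=0$ if $\Gamma=\delta_0$. Otherwise let $\hat z$ be the unique positive solution of
$$\int W_z\,d\Gamma=Az^{\nu/q}.\tag{4}$$

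**Theorem 4.** *Assume (N), (S) and (P), and let $\hat\theta$ be the posterior mean in either hierarchy.*

*(a) If $\nu=\infty$, then $\sup_{\Theta_s}R(\theta,\hat\theta)\sim sT^2$.*

*(b) If $\nu<\infty$, then along any sequence with profile $\Gamma$,*
$$\frac{R(\theta,\hat\theta)}{sT^2}\to\int_{[0,\infty)}x^2(1-W_{\hat z})^2\,d\Gamma+\int x^2W_{\hat z}^2\,d\mu.\tag{5}$$
*Consequently $\sup_{\Theta_s}R(\theta,\hat\theta)\sim c(\alpha,\nu)sT^2$, where*
$$c(\alpha,\nu)=\max_{0<u\le1}(A/u)^{2/\nu}\big\{u^{2/q}(1-u)^{2-2/q}+Bu/A\big\}>c_*(\nu).$$
*The maximum is attained by signals of a common size.*

*Proof.* See the appendix. □

The first term in (5) is the cost of shrinking signals, and the second is the cost of retaining errors.

### 3.3 Comparison with model averaging

Carvalho, Polson and Scott found in simulations that the horseshoe closely tracks the discrete mixture. Under polynomial-tailed noise this agreement holds uniformly.

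**Corollary 5.** *Assume (N) and (S) with $\nu<\infty$. Let $\hat\theta^M$ be the posterior mean under the discrete mixture with a Cauchy slab and uniform $w$. Then*
$$\sup_{\theta\in\Theta_s}E\|\hat\theta^H-\hat\theta^M\|^2=o\{R^*(p,s)\}.$$

*Proof.* See the appendix. □

## 4 Examples

For $f(y)\propto\exp(-|y|^a)$ with $a\ge1$, the minimax risk and the maximum risk of the horseshoe are both asymptotic to $s\{\log(p/s)\}^{2/a}$. For standard normal errors, (2) gives the familiar $2s\log(p/s)$.

For standard $t_3$ errors, with $s\to\infty$ and $s\le p^\zeta$ for some $\zeta<1$,
$$R^*(p,s)\sim3(2\sqrt3/\pi)^{2/3}s^{1/3}p^{2/3},\qquad\mathcal E(3)=(27\pi/64)^{2/3}.$$

Some rounded values of the ratio are as follows.

| $\nu$ | $\downarrow2$ | 3 | 4 | 5 | 9 | $\infty$ |
|---|---|---|---|---|---|---|
| $\mathcal E(\nu)$ | 2 | 1.21 | 1.37 | 1.54 | 1.76 | 1 |

## 5 Final remarks

Under (N) and (S), one fixed prior is asymptotically within a factor of two of the best procedure that knows the sparsity. For light-tailed errors it loses nothing to first order.

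The results have three limits. The noise density, including its scale, must be known. The design is the identity. For $\nu\le3$ our proof needs the extra restriction in (S), and we have not determined whether it can be removed.

## A Proofs

### A.1 One observation

The constants $c,C$ may depend on $f$, on the prior and on fixed auxiliary parameters, but never on $p$, $s$ or $\theta$. Dependence on the parameter $\eta$ is shown by a subscript.

By (N), $y^af(y)$ is eventually decreasing for each $a<\nu+1$. Fix $0<\gamma<\nu-2$. If $\nu<\infty$, then $f'/f$ is bounded, $y^af(y)$ is eventually increasing for $a>\nu+1$, and $f(xy)/f(y)\to x^{-\nu-1}$ locally uniformly. If $\nu=\infty$, then $f(xy)/f(y)\to0$ for $x>1$. Put
$$\Omega(t)=t^{1+\alpha}f(t),\quad\omega_0=\Omega(T),\quad z=\omega/\omega_0,\quad\omega_1=g_\infty,\quad h(y)=(1+|y|)^{-1-\alpha}.$$
Then $s=2p\omega_0T^{-\alpha}$, and eventually $\omega_0\le1/T$.

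Let $g_\omega$ be the density of $G_\omega$ away from zero, and let $m_\omega=f*G_\omega$. The prior $H$ of $\omega$ has density of exact order $\omega^{b-1}$ near zero, where $b=1/\alpha$ or $b=1$. Condition (P) gives the following properties in both hierarchies.

- **(G1)** For $x>0$, $x^{1+\alpha}g_\omega(x)$ is nondecreasing and at most $\omega$. If $\omega\le\omega_1$, it is at least $\omega x^{1+\alpha}g(x)/g_\infty$.
- **(G2)** $|\theta_i|$ increases stochastically with $\omega$, and $m_{\omega'}\le(\omega'/\omega)m_\omega$ for $\omega\le\omega'$.
- **(G3)** If $\omega'\le\omega_1$ and $\omega\le c\omega'$, then $g_\omega\le g_{\omega'}$ on $|x|>C\omega'$.
- **(G4)** If $\omega>\omega_1$, then $G_\omega[-1,1]\le Cg_\omega(1)$ and $G_\omega[-x,x]\le C(x/\omega)^{1/2}$.

For (G3) in the global–local model, note that $g_{\omega'}(x)\ge c\omega'x^{-1-\alpha}$ when $x\ge\tau'$, and that $\tau'\le C\omega'$. Property (G4) concerns only that model, and follows from $\int_0^ug\le Cug(u)\le C\sqrt u$ for $u\le1$. Integrating the tail bound in (G1) gives, for small $\omega$,
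$$\int\min(|x|,1)\,dG_\omega\le C\omega\log(1/\omega).\tag{6}$$
For $y\ge1$ and $0<\eta<1$, unimodality gives
$$cg_\omega(y)\le m_\omega(y)\le f((1-\eta)y)+g_\omega(\eta y).\tag{7}$$

**Lemma 6.** *Let $\Pi=\int G_\omega\,dQ$, with marginal density $m$ and posterior mean $\delta$. Put $\bar\omega=E_Q\omega$ and $\underline\omega=E_Q(\omega\mid\omega\le\omega_1)$.*

*(a) $0\le\delta(y)\le y$ for $y\ge0$, and $m\ge c\,\Pi[-1,1]f$. In particular $m_\omega\ge cf$ for $\omega\le\omega_1$, and $m\ge cf$ if $\bar\omega\le\alpha/4$.*

*(b) For $y\ge1$, $\;y-\delta(y)\le C_\eta+Cy^{2+\alpha}f((1-\eta)y)/\underline\omega$.*

*(c) If $\bar\omega\le\alpha/4$, then $\delta(y)^2f(y)\le C\bar\omega(1+|y|)^{1-\alpha}$. For every $Q$ and $R\ge1$,*
$$\int_{|y|\le R}\delta^2f\le C\min(\bar\omega,1)R^{2-\alpha}.$$

*Proof.* (a) Pairing $\theta$ with $-\theta$ shows that $\delta(y)\ge0$, because $f$ is unimodal. Pairing the errors $\varepsilon$ and $-\varepsilon$ shows that $y-\delta(y)\ge0$, because $\Pi$ is unimodal. For $y\ge0$ and $\theta\in[0,1]$ we have $f(y-\theta)\ge cf(y)$. Finally, $\Pi(|\theta|>1)\le2\bar\omega/\alpha$.

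(b) Splitting at $|\theta|=\eta y$ gives
$$\int(y-\theta)f(y-\theta)\,dG_\omega\le2yf((1-\eta)y)G_\omega[-y,y]+g_\omega(\eta y)E|\varepsilon|.$$
The last term is at most $C_\eta m_\omega(y)$, by (G1) and (7). If $\omega>\omega_1$, so is the first, since (G1) and (G4) give $G_\omega[-y,y]\le Cy^{1+\alpha}g_\omega(y)$. Now integrate over $Q$ and use $m(y)\ge c\,Q(\omega\le\omega_1)\,\underline\omega\,y^{-1-\alpha}$.

(c) By Jensen's inequality and (G1), $\delta(y)^2m(y)\le\bar\omega E|y-\varepsilon|^{1-\alpha}$. Apply (a). If $\bar\omega>\alpha/4$, use $\int\delta^2f\le E\varepsilon^2$ instead. □

**Lemma 7.** *Fix $K$. As $t\to\infty$, uniformly in $\omega\le K\Omega(t)$ and $0<\eta\le1$,*
$$\int_{|y|\le\eta t}\frac{(m_\omega-f)^2}{m_\omega}\le C\{\eta^\gamma+o(1)\}tf(t),\qquad\int\frac{(m_\omega-f)^2}{m_\omega}\le Ctf(t).$$

*Proof.* Choose $a>0$ with $4a+\gamma<\nu-2$ and $\log\{1/\Omega(t)\}=O(t^a)$. Any small $a$ works if $\nu<\infty$, and a large one works if $\nu=\infty$. Put $N=1+\alpha+2a$, so that $|f'(y)|\le C(1+|y|)^{-N}$. Split the convolution at $|\theta|=1$. By (6) and (G1),
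$$|m_\omega-f|(y)\le C\Omega(t)\{h(y)+t^a(1+|y|)^{-N}\}.\tag{8}$$
Both $y^{1+2\alpha+\gamma}f(y)$ and $y^{2N-1+\gamma}f(y)$ eventually decrease. Hence
$$\int_{|y|\le\eta t}\frac{h^2}f\le C\{\eta^\gamma+o(1)\}\frac{t^{-1-2\alpha}}{f(t)},\qquad\int_{|y|\le t}\frac{(1+|y|)^{-2N}}{f}\le C\frac{t^{1-2N}}{f(t)}.$$
With $m_\omega\ge cf$, this proves the first bound. On $|y|>t$ the integrand is at most $C(f+|m_\omega-f|)$, whose integral is $O(tf(t))$ by (8). □

**Lemma 8.** *Fix $0<q'<\nu-1$. For large $t$, let $\Omega(t)/2\le\omega'\le\Omega(t)$. For $|y|\ge1$,*
$$\frac{m_\omega(y)}{m_{\omega'}(y)}\le C_\eta\frac{\omega+|y|^{1+\alpha}f((1-\eta)y)}{\Omega(t)}.\tag{9}$$
*There is $c_1>0$ such that $m_\omega\le(1+Ct^{-q'})m_{\omega'}$ everywhere whenever $\omega\le c_1\Omega(t)$.*

*Proof.* Inequality (9) follows from (7) and (G1). With $\eta=1/2$, its right side is at most one for $|y|\ge Kt$, provided $K$ is large and $c_1$ is small.

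Now let $|y|\le Kt$, and let $L\ge1$ be a Lipschitz constant of $\log f$ on $[-Kt-1,Kt+1]$. By (N) it can be chosen so that $L\omega'\log(1/\omega')\le Ct^{-q'}$. Put $D(\theta)=f(y-\theta)-f(y)$. By (G3),
$$m_\omega-f\le CL\omega'f+\int D_+\,dG_{\omega'}=CL\omega'f+m_{\omega'}-f+\int D_-\,dG_{\omega'}.$$
Since $D_-(\theta)\le Lf(y)\min(|\theta|,1)$, the claim follows from (6) and $f\le Cm_{\omega'}$. □

**Lemma 9.** *Let $\nu<\infty$. As $\omega\to0$, uniformly in $y$,*
$$m_\omega=\{1+o(1)\}(f+\omega h),\qquad\int(y-\theta)f(y-\theta)\,dG_\omega=yf+o(1)(1+|y|)(f+\omega h).$$

*Proof.* On $|y|\le R$ this follows from $G_\omega\Rightarrow\delta_0$. For $|y|>R$, split the integrals into three regions.

- On $|\theta|\le\eta|y|$, the prior mass is $1-o(1)$ and $f(y-\theta)=\{1+O(\eta)\}f(y)$.
- On $|y-\theta|\le\eta|y|$, the noise mass is $1-o_R(1)$ and, by (G1), $g_\omega(\theta)=\{1+O(\eta)+o_R(1)\}\omega h(y)$.
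- Elsewhere $g_\omega(\theta)\le C_\eta\omega h(y)$, and $\int_{|v|>\eta R}(1+|v|)f(v)\,dv=o_R(1)$.

Let $\omega\to0$, then $R\to\infty$, then $\eta\to0$. □

### A.2 The posterior of the global parameter

In this subsection $Q$ is the posterior of $\omega$ given $n$ pure noise observations, with $p-s-1\le n\le p$, and at most $s$ further observations that are held fixed. Probabilities refer to the noise observations. Their likelihood ratio is $L_0(\omega)=\prod(m_\omega/f)(\varepsilon_i)$. Lemmas 10 and 11 are uniform in the fixed observations.

**Lemma 10.** *Put $Z_K=\int_{z>K}z\,dQ$. There is $K_0$ such that, for large $p$,*
$$E\min(1,Z_K^{1/3})\le e^{-cKs}\qquad(K_0\le K\le1/\omega_0).$$
*In particular $Z_{K_0}\to0$ in probability, and $\min(\bar\omega,1)/\omega_0$ is uniformly integrable.*

*Proof.* Let $D$ be the $H$-average of $L_0$ over $[\omega_0/2,\omega_0]$. Since $\int f^2/m_\omega=1+\int(m_\omega-f)^2/m_\omega$, Lemma 7 and Jensen's inequality give $ED^{-1}\le e^{Cs}$. By (G2), the likelihood of the fixed observations, relative to its value at $\omega_0$, is at least $2^{-s}$ on that interval and at most $z^s$ for $z\ge1$.

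Let $N$ count the noise observations outside $[-T,T]$, so that $Ee^N\le e^{Cs}$. Then
$$Z_K\le C2^se^ND^{-1}X,\qquad X=\omega_0^{-b}e^{-N}\int_{z>K}z^{s+1}L_0\,dH.$$

Put $\psi_\omega=\int_{|y|>T}m_\omega$ and $v=\min(z,1/\omega_0)$. By (G1) and (G2), $n\psi_\omega\ge csv$. If $\omega\le T^3$, then $z\le v^4$. If $\omega>T^3$, unimodality and (G4) give $4(1-\psi_\omega)\le4G_\omega[-T,T]\le\omega^{-1/4}$. Changing measure from $f$ to $m_\omega$, under which $N$ is binomial, gives
$$\omega_0^bE(X;N\le n/2)\le\int_{v\ge K}v^{4(s+1)}e^{-csv}dH+\int_{\omega>T^3}(\omega/\omega_0)^{s+1}\omega^{-n/8}dH.$$
We have $H(v\le u)\le C(u\omega_0)^b$, and eventually $n\ge s/\omega_0$. So both terms are at most $C\omega_0^be^{-cKs}$ when $K_0$ is large.

Hölder's inequality now gives $E(Z_K^{1/3};N\le n/2)\le e^{Cs-cKs}$. Also $P(N>n/2)\le e^{Cs-n/2}$. This proves the bound. The last assertion follows because $\bar\omega/\omega_0\le K+Z_K$. □

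Define
$$N_*(t)=2ptf(t)+st^{-q'}.$$
The next lemma says that this many large observations are enough to bring the threshold down to order $t$.

**Lemma 11.** *Given $\Lambda\ge1$ and $\eta\in(0,1)$, there is $x_0>0$ with the following property for large $t$. Suppose that $N_*(t)\le\Lambda(k+1)$, and that $k$ of the fixed observations satisfy*
$$|y|\ge1,\qquad|y|^{1+\alpha}f((1-\eta)y)\le x_0\Omega(t).$$
*Then $E\{\Omega(t)/\underline\omega\}^2\le C_{\Lambda,\eta}$.*

*Proof.* Take $x\le x_0<\min(c_1,1/2)$, and put $I=[0,x\Omega(t)]$ and $I'=[\Omega(t)/2,\Omega(t)]$. For $\omega\in I$ and $\omega'\in I'$, the ratio $V=m_\omega/m_{\omega'}$ is at most 2 by Lemma 8. Thus $V^3\le1+3(V-1)+4(V-1)^2$.

Lemma 7 and $V\le2$ give $\int(m_\omega-m_{\omega'})^2/m_{\omega'}\le Ctf(t)$. Moreover
$$\int(V-1)f=\int\frac{(f-m_{\omega'})(m_\omega-m_{\omega'})}{m_{\omega'}}.$$
The Cauchy–Schwarz inequality and $f\le Cm_{\omega'}$ therefore yield $\int V^3f\le1+Ctf(t)$.

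By Lemma 8, $V\le C_\eta x_0$ at the $k$ distinguished observations, and $V\le1+Ct^{-q'}$ at the other fixed observations. Also $H(I)/H(I')\le Cx$, since $b\ge1$. Applying Jensen's inequality to the averages over $I$ and $I'$,
$$E\{Q(I)/Q(I')\}^3\le Cx^3e^{CN_*(t)}(C_\eta x_0)^{3k}\le C_\Lambda x^3,$$
once $x_0$ is small enough in terms of $\Lambda$ and $\eta$.

If $Q(I)\le Q(I')$, then $\underline\omega\ge x\Omega(t)/2$. Hence $P\{\underline\omega<x\Omega(t)/2\}\le C_\Lambda x^3$ for all $x\le x_0$. Integrating this tail bound proves the lemma. □

**Lemma 12.** *Let $\nu<\infty$. Suppose that $s^{-1}\sum\delta_{|y_i|/T}$, summed over the fixed observations, converges to a probability measure $\Gamma$ on $[0,\infty]$. Then $Q$ concentrates at $z=\hat z$ in probability. For every $M$, the rule $\delta$ of Lemma 6 satisfies*
$$\sup_{0\le x\le M}|\delta(Tx)/T-xW_{\hat z}(x)|\to0\quad\text{in probability}.\tag{10}$$

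*Proof.* By Lemma 10 we may restrict attention to $z\le K$, for a fixed $K>\max(K_0,\hat z)$.

*Fixed observations.* The function $\omega_0h/(f+\omega_0h)$ at $Tx$ tends to $W_1(x)$ uniformly in $x\ge0$, by regular variation and the eventual monotonicity of $h/f$. By Lemma 9, the log likelihood of these observations relative to $z=1$, divided by $s$, tends to
$$\Phi(z)=\int\log\{1+(z-1)W_1(x)\}\,d\Gamma.$$
The convergence is uniform on $[z_1,K]$ for each $z_1>0$. For $z<z_1$ the same quantity is at most $\Phi(z_1)+o(1)$.

*Noise observations.* Let $J=[-\eta T,\eta T]$ and factor $L_0=L_{\rm out}L_{\rm in}$. Here $L_{\rm out}$ is the likelihood ratio when values in $J$ are censored, and $L_{\rm in}$ is the conditional likelihood ratio of those values. By Lemma 9,
$$s^{-1}\log L_{\rm out}\to-\Psi_\eta(z),\qquad\Psi_\eta(z)=\int_\eta^\infty\{zx^q-\log(1+zx^q)\}\,d\mu,$$
uniformly on $[0,K]$ in probability. Indeed, the $O_P(s)$ uncensored values give the logarithmic term: their normalized sum has a convergent mean and variance $O(1/s)$, and its approximation from Lemma 9 is monotone in $z$. The censored values give the linear term, since
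$$p\int_{J^c}(m_\omega-f)=sz\int_\eta^\infty x^q\,d\mu+o(s).$$

Given the censored data, $EL_{\rm in}=1$. Writing $f(J)$ and $m_\omega(J)$ for the masses of $J$,
$$\frac{m_\omega(J)}{f(J)^2}\int_J\frac{f^2}{m_\omega}\le1+C\int_J\frac{(m_\omega-f)^2}{m_\omega}.$$
So Lemma 7 gives $EL_{\rm in}^{-1}\le\exp[\{C\eta^\gamma+o(1)\}s]$. By the Jensen and Markov inequalities, the $H$-average of $L_{\rm in}$ over any fixed interval of $z$ has a logarithm of absolute value at most $\{C\eta^\gamma+o_P(1)\}s$.

*Concentration.* As $\eta\to0$, $\Psi_\eta$ converges uniformly on $[0,K]$ to $\Psi(z)=(qA/\nu)z^{\nu/q}$. The function $\Phi-\Psi$ is strictly concave, and its stationary equation is (4). Its maximizer is therefore $\hat z$.

Partition $[0,K]$ into $[0,z_1]$ and finitely many short intervals. Their prior masses all have order $\omega_0^b$. If $z_1$, the mesh and $\eta$ are small, each interval lying outside a given neighbourhood of $\hat z$ has posterior mass smaller, by a factor $e^{-cs}$, than an interval close to $\hat z$. This holds with probability tending to one, and proves concentration.

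Finally, let $0\le x\le M$. For $z\le K$, Lemma 9 gives $m_\omega(Tx)=f(Tx)\{1+zx^q+o(1)\}$, and shows that the numerator of $Tx-\delta_{G_\omega}(Tx)$ is $Tf(Tx)\{x+o(1)\}$. For $z>K$, (G2) gives $m_\omega(Tx)\le Czf(Tx)$, which is negligible because $Z_K\to0$. Integrating over $Q$ gives (10). □

### A.3 Proofs of the theorems

*Proof of Theorem 3.* Put $a=\{\nu(\nu-1)\}^{-1/\nu}$, with $a=1$ if $\nu=\infty$. Soft thresholding at $aT$ has risk at most
$$sE(aT+|\varepsilon|)^2+pE(|\varepsilon|-aT)_+^2.$$
Divided by $sT^2$, this tends to 1 if $\nu=\infty$. Otherwise it tends to $a^2+\int(x-a)_+^2d\mu=a^2\nu/(\nu-2)$.

For the lower bound, let $\rho\ge0$ be continuous with compact support in $(0,M)$ and $\int\rho<1$. Give the coordinates independent priors with density $f(T)\rho(|\theta|/T)$ away from zero, and the remaining mass at zero. The expected number of nonzero coordinates is $s\int\rho$.

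In the Bayes risk of one coordinate, keep only the events $\{\theta=0\}$ and $\{\theta\ne0,\ |\varepsilon|\le\sqrt T\}$. Minimize over the estimate separately at each $y=Tx$. Fatou's lemma shows that the total Bayes risk, divided by $sT^2$, has lower limit at least
$$\int_0^\infty x^2\frac{\rho(x)\ell(x)}{\rho(x)+\ell(x)}\,dx,\qquad\ell(x)=\lim\frac{f(Tx)}{f(T)}.\tag{11}$$

Take any estimator and project it onto the ball of radius $MT\sqrt s$. This does not increase its loss at prior draws in $\Theta_s$. At other draws the loss is at most $2M^2T^2(s+\|\theta\|_0)$, and binomial concentration makes their contribution $o(sT^2)$. So (11) also bounds the normalized minimax risk from below.

If $\nu=\infty$, then $\ell=\infty$ on $(0,1)$, and concentrating $\rho$ just below 1 gives the value 1. Otherwise let $\rho$ increase to the probability density
$$\rho_*(x)=(x/a-1)_+x^{-\nu-1}.$$
Then (11) tends to $\int x^2(1-a/x)_+d\mu=a^2\nu/(\nu-2)$. □

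*Proof of Theorem 4.* Call the $s$ coordinates with the largest $|\theta_i|$ signals, and the others nulls. On the signals we may replace $\hat\theta_i-\theta_i$ by $\hat\theta_i-y_i$, since $sE\varepsilon^2=o(sT^2)$.

*Step 1: choice of exponents.* We can choose $\gamma$ and $q'$ so that, for large $p$,
$$N_*(t)\le2\max\{1,s(T/t)^{2+\gamma}\}\qquad(t\ge T).\tag{12}$$
The first term of $N_*$ is at most $s(T/t)^{2+\gamma}$. If $\nu>3$, take $q'\ge2+\gamma$ to handle the second.

If $\nu\le3$, only $t<s^{1/q'}$ needs attention, and it suffices that $s^{(2+\gamma-q')/q'}\le T^2$. Now $T=(p/s)^{1/\nu+o(1)}$, and (S) implies
$$\zeta(3-\nu)/(\nu-1)<2(1-\zeta)/\nu.$$
So the requirement holds for small $\gamma$ and $q'$ close to $\nu-1$. This is the only use of the extra restriction in (S).

*Step 2: very large signals.* Condition on the signal observations, and order their absolute values as $Y_1\ge\dots\ge Y_s$. Let $e_j$ be the conditional expectation of $(y_i-\hat\theta_i)^2$ at rank $j$. Put $t_j=T(s/j)^{1/(2+\gamma)}$, so that $N_*(t_j)\le2j$ by (12).

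Suppose $Y_j\ge Kt_j$, for a large constant $K$. The $j-1$ observations of earlier rank then satisfy Lemma 11 with $t=t_j$ and $\eta=1/2$. By (3) and Lemma 6(b),
$$e_j\le C+C\{Y_j^{2+\alpha}f(Y_j/2)/\Omega(t_j)\}^2\le C+Ct_j^2(t_j/Y_j)^{2\gamma}.$$
If $Y_j<Kt_j$, then $e_j\le Y_j^2$ by Lemma 6(a). In both cases
$$e_j\le C+Ct_j^2\min\{1,(t_j/Y_j)^{2\gamma}\}.\tag{13}$$
The function $u^{-2/(2+\gamma)}$ is integrable on $(0,1)$. Dominated convergence therefore gives, uniformly in the signal observations,
$$\lim_{M\to\infty}\limsup_{p\to\infty}\frac1{sT^2}\sum_{j:\,Y_j>MT}e_j=0.\tag{14}$$

*Step 3: part (a).* By (13), the ranks $j\le\eta s$ contribute at most $C\eta^{\gamma/(2+\gamma)}sT^2$. Consider $j>\eta s$. If $Y_j\le T/(1-\eta)^2$, use $e_j\le Y_j^2$. Otherwise note that, because $\nu=\infty$,
$$\sup_{y\ge T/(1-\eta)^2}y^{2+\alpha}f((1-\eta)y)=o(T\omega_0).$$
Lemma 11 then applies with $t=T$, $k=j-1$ and $\Lambda=2/\eta$, and Lemma 6(b) gives $e_j=o(T^2)$. Letting $\eta\to0$, the signals contribute at most $\{1+o(1)\}sT^2$.

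By (3), the risk of a null coordinate is $E\int\delta^2f$, with $\delta=\delta_{\Pi_i}$. We show that it is $o\{T^3f(T)\}$, which suffices by (2). The region $|y|>T$ contributes at most $\int_{|y|>T}y^2f=o\{T^3f(T)\}$. By Lemmas 6(c) and 10, we may assume $\bar\omega\le K\omega_0$ for a fixed $K$. Then $(1-\eta)T\le|y|\le T$ contributes at most $CK\eta T^3f(T)$.

On the remaining region, write $\delta=\delta_1+\delta_2$, splitting the posterior expectation at $|\theta|=\eta T$. Jensen's inequality, (G1) and $m\ge cf$ give
$$\int\delta_1^2f\le C\int_{|\theta|\le\eta T}\theta^2d\Pi_i\le CK\eta T^3f(T),\qquad|\delta_2(y)|\le C_\eta K\frac{Tf(T)}{f(y)}.$$
So $\delta_2$ contributes at most $C_\eta K^2T^3f(T)^2/f((1-\eta)T)$, which is $o\{T^3f(T)\}$. Letting $\eta\to0$ proves the upper bound in (a). Theorem 3 supplies the lower bound.

*Step 4: formula (5).* The empirical law of $|y_i|/T$ over the signals converges to $\Gamma$ in probability, and deleting one observation does not change this. Lemma 12 holds for every convergent deterministic sequence of configurations. It therefore applies to the rules $\delta_{\Pi_i}$, uniformly in $i$.

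For signals with $|y_i|\le MT$, use (10) and bounded convergence, taking $M$ to be a continuity point of $\Gamma$. For the other signals use (14). This gives the first term of (5).

The normalized risk of the nulls is
$$\{1+o(1)\}\,E\int_0^\infty\{\delta(Tx)/T\}^2\frac{f(Tx)}{f(T)}\,dx.$$
The range $x<\eta$ contributes $O(\eta)$, by Lemmas 6(c) and 10. The range $x>M$ contributes $O(M^{-\gamma})$, by Lemma 6(a). On $[\eta,M]$, use (10) and bounded convergence. This gives the second term, which equals $B\hat z^{(\nu-2)/q}$.

*Step 5: the maximum.* The limit (5) vanishes if $\Gamma=\delta_0$. Otherwise let $X\sim\Gamma$ and $U=W_{\hat z}(X)$. By (4), the limit equals
$$(A/EU)^{2/\nu}E\{U^{2/q}(1-U)^{2-2/q}+BU/A\}\le c(\alpha,\nu)\frac{E(U^{2/\nu})}{(EU)^{2/\nu}}\le c(\alpha,\nu).$$
For equality, take a maximizing $u$, set $z=(u/A)^{q/\nu}$, and let $\Gamma$ be the point mass at the solution of $W_z(x)=u$. Compactness of the set of profiles now gives the maximum risk.

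Finally, let $\Gamma$ have density $\rho_*$. Pointwise minimization over the weight shows that (5) is at least $c_*(\nu)$, with equality only if $W_{\hat z}(x)=(1-a/x)_+$ almost everywhere. This is impossible, so $c(\alpha,\nu)>c_*(\nu)$. □

*Proof of Corollary 5.* Pass to a subsequence with a profile. Both priors have $\alpha=1$, so they share $\hat z$ and the limit in (10). The truncations in Step 4 apply to each estimator, and on the remaining ranges their difference tends to zero by bounded convergence. □

*Proof of Theorem 1.* For $\alpha=1$ and finite $\nu$ we have $A=\pi\beta/\sin\pi\beta$ and $B=\beta A$. Theorems 3 and 4 then give the limit, formula (1), and $\mathcal E(\nu)>1$.

Write $\mathcal E=PS$, where $S$ is the maximum in (1). Put $d=1-r=(1-\beta)/(1+\beta)$. As $\nu\downarrow2$, we have $P\to1$ and $S\to2$. It remains to prove $PS<2$.

The product $A(1-\beta^2)=\prod_{k\ge2}(1-\beta^2/k^2)^{-1}$ is convex in $\beta^2$, with values 1 and 2 at the endpoints. So $A\le(1+\beta^2)/(1-\beta^2)$, which is Redheffer's inequality. It follows that
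$$P\le d^d(\beta+d)^r\beta^{-2r}.\tag{15}$$

*Case $\beta\ge1/2$.* Here $\beta d\le1/6$ and $r/\beta\le4/3$, so
$$\beta P\le(\beta d)^d(1+d/\beta)^r\le\exp\{d(4/3-\log6)\}<1.$$
The maximum of $u^{\beta r}(1-u)^{2-2\beta}$ is $\exp\{-2\mathsf H(\beta^2)/(1+\beta)\}$, where $\mathsf H$ is the binary entropy. The standard inequality $\mathsf H(v)\ge4v(1-v)\log2$ bounds this by $4^{-(1-\beta)}$, which is at most $\beta$ by convexity. Hence $S\le2\beta$ and $PS<2$.

*Case $\beta\le1/2$.* Put $a=\beta r=2\beta^2/(1+\beta)$. The function maximized in (1) equals $u^a\{(1-u)^{2-2\beta}+\beta u^{1-2\beta}\}$. Since $u^{1-2\beta}\le2\beta+(1-2\beta)u$ and $1-\beta+2\beta^2\ge7/8$, it is at most $u^a(1+2\beta^2-7u/8)$. Maximizing over $u>0$ and using $2\beta^2-a=a\beta$ gives
$$\log S\le a\{\log a+\beta+\log(8/7)\}\le\beta r(2\log\beta+0.93).$$
In (15), use $\log d\le-r-r^2/2$, $\beta+d=1-\beta d$ and $dr/2\ge2\beta/9$. This gives
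$$\log P\le r\{2\log(1/\beta)-(1-\beta)-2\beta/9\}.$$
Concavity of the logarithm gives $2\log(1/\beta)-1\le0.59+1/(3\beta)$. Adding the two bounds,
$$\log(PS)\le\frac2{1+\beta}\big\{(1-\beta)(0.59\beta+\tfrac13)+0.71\beta^2\big\}\le\frac23<\log2.\qquad\square$$

*Proof of Theorem 2.* Take $\theta=(u,0,\dots,0)$ and condition on $y_2,\dots,y_p$. In the global–local model, each marginal density given $\tau$ is at most $C\tau^{-1/2}$. Since $p-1\ge2\alpha$, the conditional expectation of $\tau^\alpha$ is finite. In either model, the conditional prior $\Pi_1$ of $\theta_1$ therefore has density at most $C|x|^{-1-\alpha}$ away from zero. Here and below the constants may depend on $y_2,\dots,y_p$.

Pairing $\varepsilon$ with $-\varepsilon$ as in Lemma 6(a) gives, for large $y$,
$$m(y)\{y-\delta_{\Pi_1}(y)\}\ge(y-1)f(y+1)\{\Pi_1[-1,1]-\Pi_1[2y-1,2y+1]\}\ge cyf(y).$$
Also $m(y)\le C\{f(y)+y^{-1-\alpha}\}$. Hence
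$$y-\delta_{\Pi_1}(y)\ge c\min\{y,\;y^{2+\alpha}f(y)\}\to\infty,$$
because $\nu<1+\alpha$. Thus $|\hat\theta_1-u|\to\infty$ almost surely as $u\to\infty$, and Fatou's lemma completes the proof. □

## References

- R. Averkamp and C. Houdré. Wavelet thresholding for non-necessarily Gaussian noise: idealism. *The Annals of Statistics*, 31:110–151, 2003.
- R. Bandyopadhyay and M. Ghosh. Asymptotic minimax estimation of sparse normal means with unknown variances. arXiv:2607.29498, 2026.
- S. Banerjee, I. Castillo and F. Villers. Multiple testing with the horseshoe. arXiv:2606.30375, 2026.
- C. M. Carvalho, N. G. Polson and J. G. Scott. The horseshoe estimator for sparse signals. *Biometrika*, 97:465–480, 2010.
- L. Comminges, O. Collier, M. Ndaoud and A. B. Tsybakov. Adaptive robust estimation in sparse vector model. *The Annals of Statistics*, 49:1347–1377, 2021.
- A. P. Dawid. Posterior expectations for large observations. *Biometrika*, 60:664–667, 1973.
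- D. L. Donoho, I. M. Johnstone, J. C. Hoch and A. S. Stern. Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society, Series B*, 54:41–81, 1992.
- P. Ghosh and A. Chakrabarti. Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. *Bayesian Analysis*, 12:1133–1161, 2017.
- D. Han. Higher order risk comparisons of oracle calibrated global local priors. arXiv:2610.24352, 2026.
- I. M. Johnstone and B. W. Silverman. Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *The Annals of Statistics*, 32:1594–1649, 2004.
- P. McCullagh and N. G. Polson. Statistical sparsity. *Biometrika*, 105:797–814, 2018.
- A. O'Hagan and L. Pericchi. Bayesian heavy-tailed models and conflict resolution: a review. *Brazilian Journal of Probability and Statistics*, 26:372–401, 2012.
- L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26, 1965.
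- Q. Song. Bayesian shrinkage towards sharp minimaxity. *Electronic Journal of Statistics*, 14:2714–2741, 2020.
- S. L. van der Pas, B. J. K. Kleijn and A. W. van der Vaart. The horseshoe estimator: posterior concentration around nearly black vectors. *Electronic Journal of Statistics*, 8:2585–2618, 2014.
- S. L. van der Pas, B. Szabó and A. W. van der Vaart. Adaptive posterior contraction rates for the horseshoe. *Electronic Journal of Statistics*, 11:3196–3225, 2017.
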